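# A short convergence proof for C-RSA, with the exact asymptotical learning error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Byzantine-robustness, Communication efficiency, Distributed learning, Non-convex, Moreau envelope

## Abstract

The compressed Byzantine-robust stochastic model aggregation method (C-RSA) of He, Zhu and Ling reaches a neighborhood of a stationary point in *non-convex* learning over *non-IID* data. We give a three-step proof of this theorem under the original assumptions. All messages, including the malicious ones, are averaged over the random sparsification before their effect is estimated. The usual comparison of cost values is then replaced by one use of the monotonicity of subgradients. The proof covers the compressed and uncompressed methods together, keeps the constant in the $1/\sqrt{T}$ term, and multiplies the asymptotical learning error by $\gamma/4$, where $\gamma\le1$ is the compression ratio. An example shows that the resulting error is attained.

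## 1. Introduction

In federated learning, many workers train a common model by exchanging messages with a master node while their data stay local [1]. Limited bandwidth calls for *compression*, such as sparsification [2]. Moreover, some workers may be *Byzantine*, sending whatever harms the training most.

One defense is to aggregate stochastic gradients with a robust rule, such as Krum [3] or the median [4]. Its limits over *non-IID* data are studied in [5,6]. Another is robust stochastic model aggregation (RSA) [7], in which the workers keep their own models and upload only signs. The work of [8] analyzes a differentially private variant of RSA for non-convex costs. He, Zhu and Ling [9] combine RSA with random sparsification to obtain C-RSA. Their main result, [9, Theorem 2], is the subject of this paper.

The only proof of that theorem known to us is the original one. It adapts the analysis of the unbiased stochastic subgradient method by Davis and Drusvyatskiy [10,11], who use the Moreau envelope as a potential and test it at the previous proximal point. We keep this device. We also apply monotonicity between an iterate and its proximal point, as is done in [10, Lemma 2.4]. The two ideas appear together, for the attack-free subgradient method, in [12, Appendix A].

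This paper makes three contributions. First, we prove [9, Theorem 2] by a shorter route that uses no lemma of [9] and no existing convergence theorem. The result for RSA, [9, Theorem 1], is a special case. Second, by averaging the Byzantine messages along with the regular ones, we obtain a learning error proportional to $\gamma^2$ instead of $\gamma$. Third, we show that this error is tight, including its constant.

## 2. Problem statement

There are one master node, a set $\mathcal R$ of $R$ regular workers, and a set $\mathcal B$ of $B$ Byzantine workers. Let $K=R+B$. Regular worker $k$ has the cost $f_k(\tilde{\mathbf x})=\mathbb E[f(\tilde{\mathbf x},\xi_k)]$, where the distribution of $\xi_k$ may vary with $k$. The master node holds a regularizer $f_0$. The learning problem is

$$
\min_{\tilde{\mathbf x}\in\mathbb R^d}\ f_0(\tilde{\mathbf x})+\sum_{k\in\mathcal R}f_k(\tilde{\mathbf x}). \tag{1}
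$$

In model aggregation, the master node keeps a model $\mathbf x_0$ and each regular worker keeps a model $\mathbf x_k$. Stack them into $\mathbf x\in\mathbb R^{(R+1)d}$. Suppose that $l$ of the $d$ coordinates are transmitted per round, and put $\gamma=l/d$. For a penalty parameter $\lambda>0$, stationarity is measured in [9] with respect to

$$
\tilde h(\mathbf x)=f_0(\mathbf x_0)+\sum_{k\in\mathcal R}f_k(\mathbf x_k)+\gamma\lambda\sum_{k\in\mathcal R}\|\mathbf x_k-\mathbf x_0\|_1. \tag{2}
$$

## 3. Algorithm description

At time $t$, the master node draws $l$ coordinates uniformly without replacement. Let $P_t$ be the diagonal $0$–$1$ matrix that retains them. The master node broadcasts $P_t\mathbf x_0^t$, and regular worker $k$ replies with $P_t\operatorname{sign}(P_t\mathbf x_0^t-\mathbf x_k^t)$, where $\operatorname{sign}(0)=0$. Since the sign acts element-wise, this reply equals $P_t\mathbf s_k^t$ with

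$$
\mathbf s_k^t:=\operatorname{sign}(\mathbf x_0^t-\mathbf x_k^t),\qquad k\in\mathcal R.
$$

A Byzantine worker $k$ replies with $P_t\mathbf s_k^t$ for an arbitrary $\mathbf s_k^t\in[-1,1]^d$. This includes the messages $P_t\operatorname{sign}(P_t\mathbf x_0^t-\mathbf z_k^t)$, with $\mathbf z_k^t$ arbitrary, that are allowed in [9].

Write $\mathbf g_0^t=\nabla f_0(\mathbf x_0^t)$ and $\mathbf g_k^t=\nabla f(\mathbf x_k^t,\xi_k^t)$. Starting from a given $\mathbf x^0$, C-RSA with step size $\alpha>0$ is the recursion $\mathbf x^{t+1}=\mathbf x^t-\alpha\mathbf u^t$, where

$$
\mathbf u_0^t=\mathbf g_0^t+\lambda\sum_{k\in\mathcal R\cup\mathcal B}P_t\mathbf s_k^t,
\qquad
\mathbf u_k^t=\mathbf g_k^t-\lambda P_t\mathbf s_k^t\quad(k\in\mathcal R). \tag{3}
$$

These are the updates (9) and (10) of [9]. RSA is the case $\gamma=1$.

Let $\mathbb E_t$ denote expectation given everything that happened before round $t$. Coordinates and samples are drawn afresh in each round, so $\mathbb E_tP_t=\gamma I$ and $\mathbb E_t\mathbf g_k^t=\nabla f_k(\mathbf x_k^t)$. The Byzantine workers may collude, and may see the whole past, the current $P_t$ and the current samples before replying.

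## 4. Theoretical analysis

We state the assumptions and the convergence theorem, compare its proof with the earlier ones, and then show that the learning error is tight.

### 4.1. Assumptions

Both assumptions are those of [9].

**Assumption 1** (*Weak Convexity*)**.** There is $\rho\ge0$ such that, for all $k\in\mathcal R\cup\{0\}$ and $\tilde{\mathbf x},\tilde{\mathbf y}\in\mathbb R^d$,

$$
f_k(\tilde{\mathbf y})\ge f_k(\tilde{\mathbf x})+\langle\nabla f_k(\tilde{\mathbf x}),\tilde{\mathbf y}-\tilde{\mathbf x}\rangle-\frac\rho2\|\tilde{\mathbf y}-\tilde{\mathbf x}\|^2. \tag{4}
$$

This says that $f_k+\frac\rho2\|\cdot\|^2$ lies above its tangent planes and is therefore convex. As the penalties in (2) are convex, so is

$$
\phi:=\tilde h+\frac\rho2\|\cdot\|^2. \tag{5}
$$

**Assumption 2** (*Bounded Gradients*)**.** For all $k\in\mathcal R\cup\{0\}$ and every value of $\mathbf x_k^t$, we have $\mathbb E_t\|\mathbf g_k^t\|^2\le M^2$.

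### 4.2. Moreau envelope and proximal point projection

Fix $\bar\rho>\rho$ and put $\mu=\bar\rho-\rho$. The Moreau envelope of $\tilde h$, written $\tilde h_{1/\bar\rho}$ in [9], is

$$
H(\mathbf x):=\min_{\mathbf y}\ \tilde h(\mathbf y)+\frac{\bar\rho}2\|\mathbf y-\mathbf x\|^2. \tag{6}
$$

The objective in (6) is continuous and strongly convex, so it has a unique minimizer $\hat{\mathbf x}$, the proximal point of $\mathbf x$. It is classical that $H$ is differentiable, with

$$
\nabla H(\mathbf x)=\bar\rho(\mathbf x-\hat{\mathbf x}). \tag{7}
$$

See [10, Eq. (1.3)], or the remark that ends Appendix A. Let $\tilde h_m=\inf H$. We take it to be finite, since otherwise the bounds below are trivial.

### 4.3. Convergence and asymptotical learning error of non-convex C-RSA

Define

$$
Q:=(R+1)M^2+(R+K^2)\gamma\lambda^2d,
\qquad
\delta:=\gamma\lambda B\sqrt d. \tag{8}
$$

The next theorem is proved in Appendix A.

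**Theorem 1** (*Convergence and Learning Error of Non-convex C-RSA*)**.** *Under Assumptions 1 and 2, let $\bar\rho>\rho$ and $0<\epsilon<\bar\rho-\rho$. For every $\alpha>0$ and $T\ge1$, the C-RSA iterates satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla H(\mathbf x^t)\|^2
\le\frac{\bar\rho^2}{\bar\rho-\rho-\epsilon}
\left(\frac{H(\mathbf x^0)-\tilde h_m}{\bar\rho\alpha T}+\alpha Q+\frac{\delta^2}{4\epsilon}\right). \tag{9}
$$

*In particular, for $\alpha=1/\sqrt T$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla H(\mathbf x^t)\|^2\le\frac{\Delta_1'}{\sqrt T}+\frac\gamma4\,\Delta_2', \tag{10}
$$

*where*

$$
\Delta_1':=\frac{\bar\rho\,(H(\mathbf x^0)-\tilde h_m)+\bar\rho^2Q}{\bar\rho-\rho-\epsilon},
\qquad
\Delta_2':=\frac{\bar\rho^2\gamma\lambda^2B^2d}{(\bar\rho-\rho-\epsilon)\epsilon}. \tag{11}
$$

The constants in (11) are exactly those in (27) and (28) of [9], whose proof also takes $\epsilon>0$. Since $\gamma/4<1$, inequality (10) implies [9, Theorem 2]. Setting $\gamma=1$ gives [9, Theorem 1].

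### 4.4. Comparison with the existing proofs

Two changes make the proof simpler.

**No cost gap is estimated.** The proofs in [9, Appendix B] and [10, Theorem 2.1] pass through the quantity

$$
\tilde h(\mathbf x^t)-\tilde h(\hat{\mathbf x}^t)-\frac\rho2\|\mathbf x^t-\hat{\mathbf x}^t\|^2.
$$

They bound it from above by weak convexity, and from below by a separate quadratic-growth argument for problem (6). Here the single inequality (A.3) replaces both estimates. The other route in [10], its Theorem 2.5, does use monotonicity, but through a fixed-point lemma and a contraction lemma. It requires $\bar\rho\le2\rho$ and $\alpha\le1/\bar\rho$, so it would not cover the parameter range of [9]. Both theorems of [10] assume unbiased directions.

**Compression is handled once.** The proof in [9] carries the sparsification operator through block-by-block estimates for the master node and the workers. We take the conditional mean of the whole direction first, after which neither blocks nor compression appear. This also explains the better bound. A realized attack has $l$ entries of size at most $\lambda B$, giving the squared norm bound $\gamma\lambda^2B^2d$ used in [9, Eq. (B.8)]. Its mean has $d$ entries of size at most $\gamma\lambda B$, giving $\gamma^2\lambda^2B^2d$. The factor $1/4$ comes from the sharp form of Young's inequality.

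The mean of the regular messages, the second-moment bound and the use of Young's inequality are retained from [9]. With no attacks and no compression, our argument reduces to the known pairing of monotonicity and envelope descent credited in Section 1. We claim no further simplification of that special case.

### 4.5. Tightness of the asymptotical learning error

The last term of (10) is smallest at $\epsilon=(\bar\rho-\rho)/2$, where it equals

$$
\Delta_*:=\frac{\bar\rho^2(\gamma\lambda)^2B^2d}{(\bar\rho-\rho)^2}. \tag{12}
$$

The following result, proved in Appendix B, shows that the short proof loses nothing in this term. Theorem 1 does not depend on it.

**Theorem 2** (*Tightness of the Learning Error*)**.** *Let $R\ge B\ge1$ with $R-B$ even, and fix any $1\le l\le d$, $\lambda>0$ and $\bar\rho>\rho\ge0$. There are costs satisfying Assumptions 1 and 2 for some $M$, with $\tilde h_m$ finite, together with an initial point and an attack, such that for every $\alpha\in(0,1]$, every run of C-RSA satisfies*

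$$
\|\nabla H(\mathbf x^t)\|^2\ge\Delta_*\qquad\text{for all }t\ge0. \tag{13}
$$

On this instance, the left-hand side of (10) tends to exactly $\Delta_*$ as $T\to\infty$. Both $\tilde h$ and $\Delta_*$ involve $\gamma$ and $\lambda$ only through their product. In terms of the worst-case asymptotical learning error, sparsifying with ratio $\gamma$ is thus equivalent to running RSA with penalty parameter $\gamma\lambda$.

## 5. Conclusion

The convergence theorem of C-RSA follows from the first two moments of its update direction, one monotonicity inequality and one telescoping sum. Averaging the malicious messages before bounding them shortens the argument and yields the exact worst-case asymptotical learning error. As in [9], the analysis relies on uniformly random coordinates and does not cover top-$l$ sparsification.

## Appendix A. Proof of Theorem 1

**Proof.** Write $\mathbf e^t=\mathbf x^t-\hat{\mathbf x}^t$, which is determined before round $t$. We bound $\langle\mathbf e^t,\mathbf u^t\rangle$ from both sides.

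*Step 1: Moments of the direction.* Taking the conditional mean of (3) gives $\mathbb E_t\mathbf u^t=\mathbf v^t+\mathbf b^t$, where

$$
\mathbf v_0^t=\nabla f_0(\mathbf x_0^t)+\gamma\lambda\sum_{k\in\mathcal R}\mathbf s_k^t,
\qquad
\mathbf v_k^t=\nabla f_k(\mathbf x_k^t)-\gamma\lambda\mathbf s_k^t\quad(k\in\mathcal R), \tag{A.1}
$$

and $\mathbf b^t$ vanishes outside the block $\mathbf b_0^t=\lambda\sum_{k\in\mathcal B}\mathbb E_t[P_t\mathbf s_k^t]$. Whatever the attack, $|(P_t\mathbf s_k^t)_i|\le(P_t)_{ii}$, and $(P_t)_{ii}$ has conditional mean $\gamma$. So every entry of $\mathbf b_0^t$ has size at most $\gamma\lambda B$.

In each of the $l=\gamma d$ retained coordinates, the messages contribute at most $\lambda K$ in size to $\mathbf u_0^t$, and at most $\lambda$ to each of the other $R$ blocks. With Assumption 2, these observations give

$$
\|\mathbf b^t\|\le\delta,
\qquad
\mathbb E\|\mathbf u^t\|^2\le2(R+1)M^2+2\lambda^2l(K^2+R)=2Q. \tag{A.2}
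$$

*Step 2: Lower bound.* By (2) and (A.1), the convex function $\phi$ of (5) has the subgradient $\mathbf v^t+\rho\mathbf x^t$ at $\mathbf x^t$. By first-order optimality in (6), it has the subgradient $\bar\rho\mathbf e^t+\rho\hat{\mathbf x}^t$ at $\hat{\mathbf x}^t$. Their difference is $\mathbf v^t-\mu\mathbf e^t$. Subgradients of a convex function are monotone, so

$$
\langle\mathbf e^t,\mathbf v^t\rangle\ge\mu\|\mathbf e^t\|^2. \tag{A.3}
$$

In particular, $\|\mathbf e^t\|\le\|\mathbf v^t\|/\mu$ is bounded by Assumption 2, and all expectations below are finite. By (A.2), (A.3) and Young's inequality,

$$
\mathbb E_t\langle\mathbf e^t,\mathbf u^t\rangle
\ge\mu\|\mathbf e^t\|^2-\delta\|\mathbf e^t\|
\ge(\mu-\epsilon)\|\mathbf e^t\|^2-\frac{\delta^2}{4\epsilon}. \tag{A.4}
$$

*Step 3: Upper bound.* Use $\mathbf y=\hat{\mathbf x}^t$ as a candidate in the minimum that defines $H(\mathbf x^{t+1})$:

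$$
H(\mathbf x^{t+1})
\le\tilde h(\hat{\mathbf x}^t)+\frac{\bar\rho}2\|\mathbf e^t-\alpha\mathbf u^t\|^2
=H(\mathbf x^t)-\bar\rho\alpha\langle\mathbf e^t,\mathbf u^t\rangle+\frac{\bar\rho\alpha^2}2\|\mathbf u^t\|^2. \tag{A.5}
$$

Sum over $t<T$, use $H(\mathbf x^T)\ge\tilde h_m$, and take expectations. By (A.2),

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\langle\mathbf e^t,\mathbf u^t\rangle
\le\frac{H(\mathbf x^0)-\tilde h_m}{\bar\rho\alpha T}+\alpha Q. \tag{A.6}
$$

Since $\nabla H(\mathbf x^t)=\bar\rho\mathbf e^t$, inequalities (A.4) and (A.6) give (9). Substituting $\alpha=1/\sqrt T$ gives (10). ∎

**Remark.** The classical formula (7) follows from the same two arguments. Monotonicity at two proximal points gives

$$
\langle\bar\rho(\mathbf x-\mathbf y)-\mu(\hat{\mathbf x}-\hat{\mathbf y}),\ \hat{\mathbf x}-\hat{\mathbf y}\rangle\ge0,
$$

so $\|\hat{\mathbf x}-\hat{\mathbf y}\|\le(\bar\rho/\mu)\|\mathbf x-\mathbf y\|$. The comparison in (A.5) gives

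$$
H(\mathbf y)-H(\mathbf x)\le\bar\rho\langle\mathbf x-\hat{\mathbf x},\mathbf y-\mathbf x\rangle+\frac{\bar\rho}2\|\mathbf y-\mathbf x\|^2.
$$

Exchanging $\mathbf x$ and $\mathbf y$ and using the Lipschitz bound gives the reverse inequality up to $O(\|\mathbf y-\mathbf x\|^2)$. This proves (7).

## Appendix B. Proof of Theorem 2

**Proof.** We construct an instance in which the Byzantine messages cancel the regular ones and freeze the master node.

*The instance.* Put $a=\gamma\lambda B/\mu$ and $c=a+\lambda/\bar\rho$. Since $R-B$ is even and nonnegative, there are signs $\sigma_k\in\{-1,1\}$ with $\sum_{k\in\mathcal R}\sigma_k=B$. Let $p,q:\mathbb R\to\mathbb R$ have the derivatives

$$
\begin{aligned}
p'(r)&=-\rho\operatorname{sign}(r)\max\{0,\min\{|r|,\,2a-|r|\}\},\\
q'(r)&=-\min\{\lambda,\max\{0,\,c+2\lambda-r\}\}.
\end{aligned} \tag{B.1}
$$

The function $p'$ is $\rho$-Lipschitz with compact support, and $p'(0)=0$, $p'(a)=-\rho a$. The function $q$ is convex and bounded below, with $-\lambda\le q'\le0$ everywhere and $q'=-\lambda$ on $(-\infty,c+\lambda]$. Take the noiseless costs

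$$
f_0(\tilde{\mathbf x})=\sum_{i=1}^dp(\tilde x_i),
\qquad
f_k(\tilde{\mathbf x})=\sum_{i=1}^dq(\sigma_k\tilde x_i). \tag{B.2}
$$

They are bounded below and satisfy Assumptions 1 and 2 with $M=\sqrt d\max\{\rho a,\lambda\}$. Start from $\mathbf x_0^0=\mathbf 0$ and $\mathbf x_k^0=\sigma_kc\mathbf 1$, and let every Byzantine worker use $\mathbf s_k^t=\mathbf 1$.

*The trajectory.* We show by induction that $\mathbf x_0^t=\mathbf 0$ and $\sigma_k(\mathbf x_k^t)_i\ge c$ for all $k\in\mathcal R$ and all $i$. Suppose this holds at time $t$. The regular signs are then $\mathbf s_k^t=-\sigma_k\mathbf 1$, and their sum $-B\mathbf 1$ cancels the attack. As $p'(0)=0$, the master node does not move.

An entry $r=\sigma_k(\mathbf x_k^t)_i$ becomes $r-\alpha\,(q'(r)+\lambda(P_t)_{ii})$. It does not decrease if $r\le c+\lambda$, and otherwise it decreases by at most $\lambda$. Hence it stays at least $c$.

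*The proximal point.* Problem (6) at $\mathbf x^t$ separates over coordinates. Fix a coordinate $i$, denote its variables by $y_0$ and $y_k$, and set $w_k=\sigma_ky_k$ and $r_k=\sigma_k(\mathbf x_k^t)_i$. Replacing each $|y_k-y_0|$ by its lower bound $\sigma_k(y_k-y_0)$ gives the strongly convex minorant

$$
p(y_0)-\gamma\lambda By_0+\frac{\bar\rho}2y_0^2
+\sum_{k\in\mathcal R}\left[q(w_k)+\gamma\lambda w_k+\frac{\bar\rho}2(w_k-r_k)^2\right]. \tag{B.3}
$$

Its minimizer has $y_0=a$, because $p'(a)-\gamma\lambda B+\bar\rho a=0$. It also has

$$
w_k=r_k-\frac{q'(w_k)+\gamma\lambda}{\bar\rho}\ge c-\frac\lambda{\bar\rho}=a.
$$

At this point $\sigma_k(y_k-y_0)=w_k-\sigma_ka\ge0$, so the minorant equals the true objective there. The point therefore minimizes the true objective as well. Thus $\hat{\mathbf x}_0^t=a\mathbf 1$, and (7) gives

$$
\|\nabla H(\mathbf x^t)\|^2\ge\bar\rho^2\|\mathbf x_0^t-\hat{\mathbf x}_0^t\|^2=\bar\rho^2a^2d=\Delta_*.\qquad∎
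$$

## References

[1] P. Kairouz, H.B. McMahan, et al., Advances and open problems in federated learning, Found. Trends Mach. Learn. 14 (2021) 1–210.

[2] S.U. Stich, J.B. Cordonnier, M. Jaggi, Sparsified SGD with memory, in: Proceedings of NeurIPS, 2018.

[3] P. Blanchard, E.M. El Mhamdi, R. Guerraoui, J. Stainer, Machine learning with adversaries: Byzantine tolerant gradient descent, in: Proceedings of NeurIPS, 2017.

[4] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, Byzantine-robust distributed learning: Towards optimal statistical rates, in: Proceedings of ICML, 2018.

[5] S.P. Karimireddy, L. He, M. Jaggi, Byzantine-robust learning on heterogeneous datasets via bucketing, in: Proceedings of ICLR, 2022.

[6] B. Ruan, X. Wang, Y.-F. Liu, Byzantine-robust distributed SGD: A unified analysis and tight error bounds, 2026, arXiv preprint arXiv:2604.10179.

[7] L. Li, W. Xu, T. Chen, G.B. Giannakis, Q. Ling, RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets, in: Proceedings of AAAI, 2019.

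[8] H. Zhu, Q. Ling, Bridging differential privacy and Byzantine-robustness via model aggregation, 2022, arXiv preprint arXiv:2205.00107.

[9] X. He, H. Zhu, Q. Ling, C-RSA: Byzantine-robust and communication-efficient distributed learning in the non-convex and non-IID regime, Signal Process. 213 (2023) 109222.

[10] D. Davis, D. Drusvyatskiy, Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions, 2018, arXiv preprint arXiv:1802.02988.

[11] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (1) (2019) 207–239.

[12] K. Liu, Randomized parallel complexity of weakly convex optimization, 2026, arXiv preprint arXiv:2611.07675.
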